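# Counting Markov Equivalent DAGs up to Isomorphism

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many pairwise non-isomorphic DAGs a Markov equivalence class contains. Variables may carry colours that isomorphisms must preserve, so the usual labelled counting problem is a special case.

For every essential graph on $n$ vertices, we compute this number in time $\gamma\cdot n^{O(1)}$ with an oracle for Graph Isomorphism. Here $\gamma$ is the number of permutations that automorphisms induce on the colliders. Neither ingredient can be dropped. On undirected chordal graphs $\gamma=1$, and the problem is polynomial-time equivalent to Graph Isomorphism. On these graphs it is therefore solvable in quasi-polynomial time, and it is solvable in polynomial time on interval graphs and for bounded leafage. In general the problem is #P-hard, and the exponent of $\gamma$ is optimal under the Strong Exponential Time Hypothesis. Unless NP = RP, it cannot be approximated in polynomial time within a factor of $2^{cn}$, for some constant $c>0$.

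## 1 Introduction

Conditional independencies determine a causal directed acyclic graph (DAG) only up to Markov equivalence. The remaining candidates are summarised by an *essential graph* (Andersson, Madigan, and Perlman 1997), and their number is a standard measure of how much is still unknown. Computing that number amounts to counting the *moral acyclic orientations* (MAOs) of chordal graphs, a problem known as #MAO.

This measure presumes that every variable has a name. Some variables do not: latent variables, for instance, can always be renumbered. Two DAGs that differ by such a renumbering describe the same hypothesis. The difference can be large, since the class of the complete graph contains $n!$ DAGs and all of them are isomorphic.

We call an isomorphism class of DAGs a *shape*, and write #Shapes for the problem of counting the shapes in a Markov equivalence class. Vertex colours record which variables can be told apart. If all colours are distinct we recover the labelled problem, and if all are equal we obtain the fully unlabelled one.

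**Related Work.** He, Jia and Yu (2015) solved #MAO by branching on the source vertex. Their algorithm, RootPicking, was refined by He and Yu (2016), Ghassami et al. (2019), and Talvitie and Koivisto (2019). Our starting point is the algorithm AnonMAO of Ganian, Hamm and Talvitie (2020). It forgets the names of dominating vertices in order to merge isomorphic subinstances, and it runs in polynomial time when the clique-tree has polynomially many subtrees, as for interval graphs. We ask what happens when names are also forgotten in the objects being counted.

Wienöbst, Bannach and Liśkiewicz (2023) solved #MAO in polynomial time on all chordal graphs. We use their idea of ordering a whole clique at once while excluding certain prefixes. All of these algorithms count labelled DAGs, and we know of no earlier complexity result for #Shapes. Recent work on related unlabelled questions concerns the chordal graphs of a given order (Hébert-Johnson and Lokshtanov 2025; Sun 2026) and the identifiability of label-free statistics within a class (arXiv:2612.08179).

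We also use classical tools for counting and sampling under symmetry (Pólya 1937; de Bruijn 1967; Nijenhuis and Wilf 1978; Mathon 1979; Dixon and Wilf 1983). Counting the orbits of a permutation group on strings is #P-hard (Goldberg 1993). Through weight enumerators of codes, Goldberg and Jerrum (2013) showed that approximating this count is at least as hard as approximately counting independent sets in bipartite graphs. Our lower bounds build on this connection with codes.

**Contribution.** A *collider* is a vertex with two non-adjacent parents. Let $\gamma$ be the number of permutations of the colliders that extend to automorphisms of the coloured essential graph. Thus $\gamma=1$ if the graph is undirected, or if each collider has a colour of its own.

Our main result is an algorithm, OrbitMAO, that solves #Shapes in time $\gamma\cdot n^{O(1)}$ with an oracle for Graph Isomorphism (GI). It also samples a uniformly random shape within the same expected time. Thus symmetries that fix the colliders cost only polynomially many isomorphism tests, however numerous they are. When all colours are distinct the tests are trivial, and we recover the polynomial-time solvability of the labelled problem.

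We complement the algorithm with three lower bounds.

- GI reduces to #Shapes on undirected chordal graphs, and even to approximating it within $2^{n^{1-\varepsilon}}$. On these graphs the two problems are therefore equivalent.
- In general #Shapes is #P-hard. Under the Strong Exponential Time Hypothesis (SETH), the factor $\gamma$ cannot be replaced by $\gamma^{1-\varepsilon}$.
- Unless NP = RP, no polynomial-time algorithm approximates the count within $2^{cn}$ or samples shapes almost uniformly.

The last two bounds hold even if the undirected edges form a matching. In that case the labelled count is just a power of two.

## 2 Preliminaries

**Graphs and Orientations.** Two vertices may be joined by an *arrow* $u\to v$ or by an undirected edge $u-v$. The *skeleton* is obtained by ignoring directions. Adjacency, cliques and components refer to the skeleton, and $N(U)$ is the set of vertices outside $U$ with a neighbour in $U$. The parents $\mathrm{pa}(v)$ and children $\mathrm{ch}(v)$ refer to arrows.

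An *orientation* keeps the arrows and directs the other edges. An *immorality* is an induced subgraph $a\to v\leftarrow b$. A MAO is an orientation with no directed cycle and no immorality. A graph that has a MAO has a chordal skeleton, since an acyclic orientation of a chordless cycle of length at least four contains an immorality.

**Essential Graphs.** Two DAGs are Markov equivalent exactly when they have the same skeleton and immoralities (Verma and Pearl 1990). The essential graph $G$ of a class has this skeleton, and its arrows are those shared by all members. The components formed by its undirected edges are its *chain components*. We use three facts (Andersson, Madigan, and Perlman 1997; Gillispie and Perlman 2002).

- **(E1)** The chain components can be ordered so that every arrow leads from an earlier one to a strictly later one.
- **(E2)** Vertices in the same chain component have the same parents.
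- **(E3)** The members of the class are obtained by choosing a MAO of each chain component independently.

**Problem Statement.** The input is a vertex-coloured essential graph $G$ with vertex set $V$, where $|V|=n$. It is *uncoloured* if all colours are equal. Two DAGs have the same shape if a colour-preserving isomorphism maps one to the other.

> **#Shapes:** Compute the number $s(G)$ of shapes in the class represented by $G$.

An isomorphism between two members maps their class to itself, and hence belongs to the colour-preserving automorphism group $\mathrm{Aut}(G)$. So $s(G)$ is the number of orbits of $\mathrm{Aut}(G)$ on the class. We write $W$ for the set of colliders of $G$, $\Gamma$ for the group that $\mathrm{Aut}(G)$ induces on $W$, and $\gamma=|\Gamma|$.

**Groups and Isomorphism Tests.** By Burnside's lemma, the number of orbits of a finite group is the average number of fixed points of its elements.

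By standard encodings, a GI oracle also decides isomorphism of coloured graphs with arrows. Giving vertices unique colours lets us test whether a partial map extends to an isomorphism. We can therefore construct isomorphisms and list $\Gamma$ with polynomial delay. We can also compute the orbit size of a tuple $(v_1,\dots,v_k)$. It is the product, over $i$, of the number of images of $v_i$ under automorphisms that fix $v_1,\dots,v_{i-1}$ (Mathon 1979).

**Clique-Trees.** A component $C$ of $X-Q$ is *full* if $N(C)=Q$. A set with at least two full components is a *minimal separator*. A chordal graph has at most $n$ maximal cliques and at most $n-1$ non-empty minimal separators. They correspond to the nodes and edges of clique-trees of its components, and can be listed in polynomial time (Blair and Peyton 1993).

The *leafage* of a chordal graph is the least number of leaves of a tree in which the graph can be represented by intersecting subtrees. It is at most the number of leaves of any clique-tree.

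## 3 The Algorithm: OrbitMAO

The algorithm applies Burnside's lemma to $\Gamma$ only. The remaining symmetries are handled by a recursion that alternates between picking a clique and combining the components left over.

**Removing Colliders.** Let $X$ be obtained from $G$ by deleting every arrow with an end in $W$. Give each vertex the new colour
$$\kappa(v)=\bigl(\text{colour of } v \text{ in } G,\ \{v\}\cap W,\ \mathrm{pa}_G(v)\cap W,\ \mathrm{ch}_G(v)\cap W\bigr).$$
A permutation $\pi$ of $W$ acts on such tuples through their last three entries.

**Lemma 1.** *An orientation of the undirected edges gives a member of the class of $G$ if and only if it gives a MAO of $X$. In particular, $X$ has a chordal skeleton.*

*Moreover, a permutation $g$ of $V$ is an automorphism of $G$ inducing $\pi$ on $W$ if and only if it preserves the arrows and undirected edges of $X$ and satisfies $\kappa(gv)=\pi\kappa(v)$ for all $v$.*

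*Proof.* A MAO of $X$ restricts to a MAO of each chain component, so it gives a member of the class by (E3).

Conversely, let $D$ be a member. The corresponding orientation of $X$ is a subgraph of $D$ and hence acyclic. By (E2), $W$ is a union of chain components, so no edge of $X$ joins $W$ to $V\setminus W$. On $W$ the orientation is a disjoint union of MAOs. On $V\setminus W$ it equals $D-W$. This graph has no immorality, because the middle vertex of every immorality of $D$ lies in $W$.

In the second statement, necessity is immediate. For sufficiency, the first entry of $\kappa$ shows that $g$ preserves the original colours. The second shows that $g$ induces $\pi$ on $W$. The last two then show that $g$ preserves the deleted arrows. □

For the rest of this section, all graph notions refer to $X$, which inherits (E1). Fix $\pi\in\Gamma$.

**Definition 2.** *For $U\subseteq V$, let $\mathcal O(U)$ be the set of acyclic orientations of the edges meeting $U$ in which all edges between $N(U)$ and $U$ point into $U$, and the parents of each vertex of $U$ form a clique.*

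*Let $j\in\mathbb Z$ and $N(U)=N(U')$. A bijection $g:U\to U'$ is a* $j$-isomorphism *if*

- *$\kappa(gv)=\pi^j\kappa(v)$ for all $v\in U$, and*
- *extending $g$ by the identity on $N(U)$ gives an isomorphism between the uncoloured graphs $X[U\cup N(U)]$ and $X[U'\cup N(U)]$.*

*If $U=U'$, it is a* $j$-automorphism. *Let $F_\pi(U,j)$ be the number of orbits of the $0$-automorphisms on $\mathcal O(U)$ whose members are fixed by some $j$-automorphism.*

The indices $j$ add under composition. Conjugation by a $0$-automorphism therefore shows that the last condition holds for all members of an orbit or for none. Note that $F_\pi(\emptyset,j)=1$. We omit the subscript when $\pi$ is fixed.

**Lemma 3.** $s(G)=\frac1\gamma\sum_{\pi\in\Gamma}F_\pi(V,1)$.

*Proof.* By Lemma 1, we may identify $\mathcal O(V)$ with the class of $G$. The $0$-automorphisms of $V$ form the kernel of the map $\mathrm{Aut}(G)\to\Gamma$, and the $1$-automorphisms form the preimage of $\pi$. So $\Gamma$ acts on the orbits of the kernel, and this action has $s(G)$ orbits. The element $\pi$ fixes the orbit of $D$ exactly when some $1$-automorphism fixes $D$. Now apply Burnside's lemma. □

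**Picking a Clique.** We want to assign to each orientation an ordered clique, in a way that commutes with isomorphisms. A maximal clique will not do: both maximal cliques of $a\leftarrow b\to c$ are moved by an automorphism. Instead we follow the orientation from its source, and stop as soon as the clique cannot be continued in exactly one way.

**Definition 4.** *A non-empty clique is* critical *if its number of full components is not one. A* subinstance *is a component $C$ of $X-Q$, with $Q$ empty or critical, such that no arrow of $X$ leaves $C$.*

*A* head *of a subinstance $C$ is a non-empty set $K\subseteq C$ such that $N(C)\cup K$ is a critical clique and no arrow of $X$ leads from $C\setminus K$ to $K$.*

Let $C$ be a subinstance and put $S=N(C)$, which is a clique. For any $K\subseteq C$ we have $N(C\setminus K)\subseteq S\cup K$, so the components of $C\setminus K$ are components of $X-(S\cup K)$. If $K$ is a head, no arrow leaves them, and they are again subinstances.

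The next lemma is a version of the observation behind RootPicking.

**Lemma 5.** *If $U$ is non-empty and connected and $D\in\mathcal O(U)$, then exactly one vertex of $U$ has no parent in $U$. This vertex is adjacent to all of $N(U)$.*

*Proof.* Such a vertex $u$ exists by acyclicity. Take a shortest path within $U$ from $u$ to another vertex $z$. Its first edge points away from $u$. Since the path is induced and parents form cliques, so do all later edges. Hence $z$ has a parent in $U$.

If $w\in N(U)$ is adjacent to $z$, then both $w$ and the predecessor of $z$ on the path are parents of $z$. So $w$ is adjacent to that predecessor. Repeating this step shows that $w$ is adjacent to $u$. □

Call $K\subseteq C$ *initial* in $D\in\mathcal O(C)$ if $S\cup K$ is a clique and no edge of $D$ leads from $C\setminus K$ to $K$. In this case $D$ orders $K$ linearly, and the initial subsets of $K$ are exactly the prefixes of this ordering.

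**Lemma 6.** *Every $D\in\mathcal O(C)$ has exactly one inclusion-minimal initial head.*

*Proof.* Let $K$ be initial. Then $D$ restricts to a member of $\mathcal O(C')$ for each component $C'$ of $C\setminus K$. By Lemma 5, for $v\in C\setminus K$ the set $K\cup\{v\}$ is initial exactly when $v$ is the source of such a component with $N(C')=S\cup K$.

If $K=\emptyset$, there is exactly one such component, namely $C$. If $K$ is non-empty and not a head, then $S\cup K$ is not critical, because an initial set satisfies the condition on arrows. Its unique full component contains a neighbour of $K$, and so lies in $C\setminus K$. In both cases $K$ has exactly one initial extension by a single vertex.

Starting from $\emptyset$, these forced extensions must reach a first head $K^*$. The prefixes of any initial head are initial, so they follow the same sequence until $K^*$ is reached. Every initial head therefore contains $K^*$. □

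Let $t(D)$ be this head, ordered by $D$. Call an ordering of a head *admissible* if it respects the arrows of $X$ and no proper prefix is a head. Then $t(D)$ is admissible.

Admissible orderings can be counted as follows. By (E1), a clique $A$ has $o(A)=\prod_\tau |A\cap\tau|!$ orderings that respect the arrows, where $\tau$ ranges over the chain components. For a head $K$ and $P\subseteq K$, let $\phi_P(K)$ count the arrow-respecting orderings of $K\setminus P$ in which no non-empty proper prefix forms a head together with $P$. Classifying orderings by the first head they reach gives
$$\phi_P(K)=o(K\setminus P)-\sum_{\substack{K'\text{ a head}\\ P\subsetneq K'\subsetneq K}}\phi_P(K')\,o(K\setminus K').\tag{1}$$
Here we used that no arrow leads from $K\setminus K'$ to $K'$. The number of admissible orderings of $K$ is $\phi_\emptyset(K)$.

Let $\omega(K)$ be the orbit size of an ordering of $K$ under the $0$-automorphisms of $C$. It is the index of the pointwise stabiliser of $K$, and so does not depend on the ordering.

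**Lemma 7.** *For every subinstance $C$,*
$$F(C,j)=\sum_K\frac{\phi_\emptyset(K)}{\omega(K)}\,F(C\setminus K,j),\tag{2}$$
*where $K$ ranges over the heads of $C$ with $\pi^j\kappa(v)=\kappa(v)$ for all $v\in K$.*

*Proof.* Let $t$ be an admissible ordering of a head $K$. Restriction is a bijection from $\{D: t(D)=t\}$ to $\mathcal O(C\setminus K)$. Its inverse orders $K$ by $t$ and directs all edges from $S$ to $K$. This respects the arrows and creates no cycle, and the parents of each vertex of $K$ lie in the clique $S\cup K$. Admissibility ensures that $K$ is the minimal initial head.

For every $i$, an $i$-automorphism $g$ of $C$ extends by the identity to an automorphism of the uncoloured graph $X$. It therefore preserves heads, and Lemma 6 gives $t(gD)=g\,t(D)$.

It follows that the orbits on $\mathcal O(C)$ lying over the orbit of $t$ correspond to the orbits of the stabiliser of $t$ on $\{D:t(D)=t\}$. This stabiliser is the group of $0$-automorphisms of $C\setminus K$.

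It also follows that a $j$-automorphism fixing such a $D$ fixes $K$ pointwise. This is impossible unless $\pi^j$ fixes all colours on $K$. If it does, the $j$-automorphisms of $C$ that fix $K$ pointwise are exactly the extensions of those of $C\setminus K$.

So the orbit of $t$ contributes $F(C\setminus K,j)$ if the colour condition holds, and zero otherwise. Summing over all admissible $t$ with weight $1/\omega(K)$ counts each orbit of orderings once. □

For example, take the uncoloured graph formed by two triangles $abc$ and $bcd$. Its heads are $bc$, $abc$ and $bcd$, and (2) gives $\frac22+\frac44+\frac44=3$ shapes among its ten MAOs.

**Combining Components.** Let $U=V$, or let $U=C\setminus K$ for a head $K$ of a subinstance $C$. The components of $U$ are subinstances. Say that two of them have the same *type* if they are $0$-isomorphic. A $j$-automorphism of $U$ conjugates $0$-isomorphisms to $0$-isomorphisms. It therefore permutes the types and preserves the number of components of each type.

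**Lemma 8.** *If $U$ has no $j$-automorphism, then $F(U,j)=0$. Otherwise let $g$ be one. For each cycle of $g$ on the types, let $\ell$ be its length, $C'$ a component whose type lies on it, and $m$ the number of components of that type. Define*
$$h_0=1,\qquad h_k=\frac1k\sum_{i=1}^k F(C',j\ell i)\,h_{k-i}\quad(1\le k\le m).\tag{3}$$
*Then $F(U,j)$ is the product of the numbers $h_m$ over all cycles.*

*Proof.* The first claim is immediate. For the second, call a $0$-isomorphism class of oriented components a *pattern*. The set $\mathcal O(U)$ is the product of the sets $\mathcal O(C')$ over all components $C'$. Its orbits correspond to the multisets of patterns that contain, for each type, as many patterns as there are components of that type.

The $j$-automorphisms of $U$ are the maps $ag$ with $a$ a $0$-automorphism. So an orbit is counted by $F(U,j)$ exactly when its multiset is $g$-invariant. On a cycle of types, an invariant multiset is determined by its part on the type of $C'$. This part may be any multiset of size $m$ that is invariant under $\sigma=g^\ell$.

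The pattern of $D'\in\mathcal O(C')$ is fixed by $\sigma^i$ exactly when $\sigma^i$ followed by some $0$-isomorphism fixes $D'$. Equivalently, $D'$ is fixed by a $(j\ell i)$-automorphism of $C'$. Thus $\sigma^i$ fixes $F(C',j\ell i)$ patterns of this type.

It remains to show that $h_k$ counts the $\sigma$-invariant multisets of size $k$, which is a classical double count. Consider triples $(i,u,R)$, where $1\le i\le k$, the pattern $u$ is fixed by $\sigma^i$, and $R$ is an invariant multiset of size $k-i$. Each triple gives the invariant multiset
$$R+\{u,\sigma u,\dots,\sigma^{i-1}u\}.$$
Suppose $u$ occurs $a$ times in a given invariant multiset of size $k$ and lies on a $\sigma$-cycle of length $d$. Then the multiset arises from $u$ for exactly the $a$ values $i=d,2d,\dots,ad$. Summing over $u$, it arises from exactly $k$ triples. This proves (3). □

```
Algorithm 1: OrbitMAO
Input: A coloured essential graph G      Output: s(G)
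1  Construct X and list its critical cliques
2  Sol = 0
3  for π in Γ do
4      Clear Table
5      Sol += Combine(V, 1)
6  return Sol / γ

Subroutine: Combine(U, j)
1  Find a j-automorphism g of U; if there is none, return 0
2  Sort the components of U into types
3  for each cycle of g on the types do
4      Compute h_m by (3), calling Pick for the values of F
5  return the product of these numbers

Subroutine: Pick(C, j)
1  if Table[C, j] is empty then
2      Fill it by (1) and (2), calling Combine for the values of F
3  return Table[C, j]
```

**Theorem 9.** *OrbitMAO correctly solves #Shapes.*

*Proof.* Heads are non-empty, so the recursion terminates. By induction and Lemmas 7 and 8, both subroutines return the corresponding value of $F$. Lemma 3 completes the proof. □

## 4 Tractable Instances of #Shapes

**Theorem 10.** *With a GI oracle, OrbitMAO runs in time $\gamma\cdot n^{O(1)}$ on every coloured essential graph.*

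*Proof.* A clique with no full component has no common neighbour, and so is maximal. Every critical clique is therefore a maximal clique or a minimal separator. Hence there are fewer than $2n$ critical cliques, and they can be listed in polynomial time. This gives at most $2n^2$ subinstances, each with fewer than $2n$ heads.

Every call with arguments $(U,j)$ satisfies $j|U|\le n$. This holds for $(V,1)$ and is preserved by (2). It is also preserved by (3), because $\ell i|C'|\le \ell m|C'|\le|U|$. So at most $2n^3$ table entries are filled for each $\pi$.

Each entry needs polynomially many arithmetic operations on rationals of polynomial length. The numbers $\omega(K)$, the types, the maps $g$ and the list of $\Gamma$ are obtained from the oracle as described in Section 2. □

**Theorem 11.** *With a GI oracle, a member of the class whose shape is exactly uniform can be sampled in expected time $\gamma\cdot n^{O(1)}$.*

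*Proof.* We show by induction how to sample a member of a uniformly random orbit counted by $F(U,j)$, whenever this number is positive.

In (2), choose $K$ with probability proportional to its term. Choose a uniform admissible ordering vertex by vertex, using (1) to count the completions of each permitted prefix. Then recurse on $C\setminus K$. Each of the $\omega(K)$ orderings in an orbit is chosen with probability $F(C\setminus K,j)/(\omega(K)F(C,j))$. So each counted orbit of orientations has probability $1/F(C,j)$.

In (3), choose $i$ with probability proportional to its term, and sample $u$ and $R$ recursively. The triple $(i,u,R)$ is uniform, and hence so is the multiset. Copy it around the cycle of types using $g$, and place its patterns on the components using $0$-isomorphisms. The components on which we recurse have total size at most $|U|$, so (2) is used at most $n$ times in all.

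Finally, following Dixon and Wilf (1983), choose $\pi$ with probability proportional to $F_\pi(V,1)$ and sample an orbit fixed by $\pi$. Every shape corresponds to exactly $\gamma$ such pairs. □

GI is solvable in time $2^{(\log n)^{O(1)}}$ (Babai 2016). It is solvable in polynomial time on interval graphs (Lueker and Booth 1979), and in time $f(\ell)\,n^{O(1)}$, for some function $f$, on chordal graphs of leafage at most $\ell$ (Arvind et al. 2022).

**Corollary 12.** *Without an oracle, #Shapes can be solved*

1. *in time $\gamma\cdot2^{(\log n)^{O(1)}}$ on all inputs;*
2. *in polynomial time if all colours are distinct;*
3. *in polynomial time on undirected interval graphs, and in time $f(\ell)\,n^{O(1)}$ on undirected chordal graphs of leafage at most $\ell$.*

*Proof.* The first claim follows from Theorem 10. For the second, $\gamma=1$ and the colours leave at most one candidate map in each query.

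For the third, $\gamma=1$ and each query compares two recoloured induced subgraphs of $G$. To remove the colours, partition both graphs into classes of vertices with equal closed neighbourhoods. Number the multisets of colours that occur on these classes by $1,2,\dots$, and resize each class to the number of its multiset. This preserves the answer. It also keeps interval graphs interval and does not increase the leafage. □

## 5 On the Need for the Oracle and the Factor $\gamma$

**Chordal Graphs.** We first show that isomorphism testing cannot be avoided, even when $\gamma=1$.

**Theorem 13.** *On undirected chordal graphs, #Shapes and GI are equivalent under polynomial-time Turing reductions. For each fixed $0<\varepsilon<1$, GI reduces to approximating $s(G)$ within a factor of $2^{n^{1-\varepsilon}}$ on connected uncoloured chordal graphs.*

*Proof.* One direction is Theorem 10. For the other, let $H$ be a simple graph with $\nu\ge4$ vertices and $m$ edges. Let $G_H$ consist of a clique on $V(H)$ and, for each edge $e=uv$ of $H$, a vertex $e$ adjacent to $u$ and $v$. This graph is connected and chordal. Degrees distinguish the two kinds of vertices, so $\mathrm{Aut}(G_H)\cong\mathrm{Aut}(H)$.

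A MAO orders $V(H)$ linearly. An automorphism that fixes it therefore fixes $V(H)$ pointwise and is the identity. So all orbits have size $|\mathrm{Aut}(H)|$.

To count the MAOs, suppose that $e=uv$ is not a sink and that $u\to v$. Acyclicity gives $e\to v$, and morality then forces $u,v$ to be the first two vertices of $V(H)$. Conversely, each ordering of $V(H)$ gives one MAO in which all vertices $e$ are sinks. If its first two vertices form an edge $e$ of $H$, it gives two more, with $e$ placed before or between them. Hence
$$s(G_H)=\frac{\nu!+4m(\nu-2)!}{|\mathrm{Aut}(H)|}.$$

It suffices to test isomorphism of connected graphs $H_1,H_2$. Writing $tH$ for $t$ disjoint copies of $H$, the ratio
$$\frac{|\mathrm{Aut}(tH_1\sqcup tH_2)|}{|\mathrm{Aut}(tH_1)|\,|\mathrm{Aut}(tH_2)|}$$
equals $\binom{2t}{t}\ge2^t$ if $H_1\cong H_2$, and equals $1$ otherwise. Let $q$ be the total number of vertices and edges of $H_1$ and $H_2$. Three approximate counts determine the ratio within a factor of $2^{3(tq)^{1-\varepsilon}}$. This is less than $2^{t/2}$ once $t>(6q)^{1/\varepsilon}$. □

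**Symmetric Colliders.** Automorphisms that move colliders can couple different chain components through linear equations. Define $\psi:\mathbb F_2^2\to\mathbb Q$ by
$$\psi(0,0)=1,\qquad \psi(1,0)=\psi(0,1)=\tfrac12,\qquad \psi(1,1)=0.$$
For linear forms $\alpha_1,\beta_1,\dots,\alpha_M,\beta_M$ on $\mathbb F_2^d$, let
$$Z=\sum_{x\in\mathbb F_2^d}\ \prod_{i=1}^M\psi(\alpha_i(x),\beta_i(x)).$$
We call the summand the *weight* of $x$. The next construction uses the parity gadgets of Cai, Fürer and Immerman (1992).

**Lemma 14.** *From these forms one can construct in polynomial time an uncoloured essential graph $G$ whose undirected edges form a matching, such that $\gamma\le2^d$ and $s(G)=4^M2^{-d}Z$. If each coordinate occurs in boundedly many forms, then $G$ has bounded degree and $O(d+M)$ vertices.*

*Proof.* For each of the $2M$ forms, say $x_{i_1}+\dots+x_{i_r}$ with $r\ge 0$, introduce new variables $z_0,\dots,z_r$. Add the equations $z_0=0$ and $z_j+z_{j-1}+x_{i_j}=0$ for $1\le j\le r$. Call $z_r$ the *output* of the form. Each $x$ extends to exactly one solution, and different equations involve different sets of variables.

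Let $y_1,\dots,y_k$ be all variables, old and new. The graph has four parts.

- Take vertices $r_0,\dots,r_k$ and a directed path $w_1\to\dots\to w_k$. Add $r_0\to w_1$, and $r_i\to w_i$ for $i\ge1$.
- For each variable $y_i$, add two children $y_i^0,y_i^1$ of $w_i$.
- For each equation and each assignment $\rho$ to its variables that satisfies it, add a vertex whose parents are the vertices $y^{\rho(y)}$ for these variables.
- For each $i\le M$, let $y,z$ be the outputs of $\alpha_i,\beta_i$. Add four vertices $p_i^{ab}$, for $a,b\in\mathbb F_2$, with arrows $p_i^{ab}\to y^a$ and $p_i^{ab}\to z^b$. Add the undirected edges $p_i^{00}-p_i^{11}$ and $p_i^{01}-p_i^{10}$.

All $4^M$ orientations are acyclic and have the same immoralities. Every equivalent DAG keeps the arrows into the $w_i$ and the arrows out of the $p_i^{ab}$, since these lie in immoralities. It keeps $w_i\to y_i^a$, since reversing that arrow would create an immorality with $r_i$. It then keeps the arrows out of $y_i^a$, since reversing one would create an immorality with $w_i$. So $G$ is an essential graph.

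The $r_i$ are the only vertices with neither parents nor undirected edges, and their children induce a directed path. Every automorphism therefore fixes each $w_i$, and either fixes or swaps each pair $y_i^0,y_i^1$. The vertices of the third part force the vector of swaps to solve the equations. Conversely, every solution extends to an automorphism. The extension is unique up to exchanging $r_0$ and $r_1$, which affects neither colliders nor undirected edges. Thus $\gamma\le2^d$, and the shapes are the orbits of $\mathbb F_2^d$.

A vector $x$ translates the superscripts of the $p_i^{ab}$ by $(\alpha_i(x),\beta_i(x))$. The translation $(0,0)$ fixes all four orientations of the two edges. The translations $(1,0)$ and $(0,1)$ exchange the edges and fix two orientations each. The translation $(1,1)$ reverses both edges and fixes none. So the number of DAGs fixed by $x$ is $4^M$ times its weight, and Burnside's lemma gives the formula. □

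SETH states that for every $\varepsilon>0$ there is a $k$ such that $k$-SAT on $\nu$ variables cannot be solved in time $O(2^{(1-\varepsilon)\nu})$ (Impagliazzo and Paturi 2001). We encode clauses by Hadamard codes, in the spirit of Stephens-Davidowitz and Vaikuntanathan (2019).

**Theorem 15.** *#Shapes is #P-hard on uncoloured essential graphs whose undirected edges form a matching. Under SETH, it cannot be solved on these graphs in time $\gamma^{1-\varepsilon}\,2^{(\log n)^{O(1)}}$ for any $0<\varepsilon<1$, even with a GI oracle.*

*Proof.* Take a formula with variables $x_1,\dots,x_\nu$ and $m$ clauses of $k$ literals each, allowing repeated literals. Add a coordinate $x_0$. Represent the literal $x_i$ by the form $x_i$, and its negation by $x_0+x_i$.

List the form $x_0$ and, for each clause, the $2^k$ subset sums of the forms of its literals. At a given $x$, either all these sums vanish or exactly $2^{k-1}$ of them equal one. So the number $b(x)$ of listed forms that equal one is at most $b^*=1+2^{k-1}m$. Equality holds exactly when $x_0=1$ and $(x_1,\dots,x_\nu)$ satisfies the formula.

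Let $t=\nu+1$. Apply Lemma 14 with each listed form used $t$ times as an $\alpha_i$, and with every $\beta_i=0$. Then
$$2^{tb^*}Z=\sum_x2^{t(b^*-b(x))}.$$
The residue of this integer modulo $2^t$ is the number of satisfying assignments. Taking $k=3$ proves #P-hardness.

For fixed $k$ we have $n=\nu^{O(1)}$ and $\gamma\le2^{\nu+1}$. Answering oracle queries with Babai's algorithm, the stated running time would solve $k$-SAT in time $2^{(1-\varepsilon)\nu+o(\nu)}$ for every $k$. □

**Approximation.** So far we have not used that $\psi(1,1)=0$. This value expresses that no DAG is fixed by a symmetry that reverses an edge. It lets us make symmetries exclude one another.

**Theorem 16.** *There is a constant $c>0$ such that, unless NP = RP, no randomised polynomial-time algorithm does either of the following:*

1. *approximate $s(G)$ within a factor of $2^{cn}$ with probability at least $3/4$;*
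2. *output a member of the class whose shape is within total variation distance $1/2$ of uniform.*

*This holds for uncoloured essential graphs of bounded degree whose undirected edges form a matching.*

*Proof.* We use the gap form of the APX-hardness of independent set on cubic graphs (Alimonti and Kann 2000). For some $\delta>0$, given an integer $k$ and a cubic graph $H$ with $\nu$ vertices and independence number $\mu$, it is NP-hard to distinguish $\mu\ge k$ from $\mu\le k-\delta\nu$.

Put
$$\lambda=2^{4t}(3/4)^{9t}=(3^9/2^{14})^t.$$
Since $3^9>2^{14}$, we can fix an integer $t$ with $\lambda^\delta\ge8$.

Let $x$ consist of one block $x_v\in\mathbb F_2^{4t}$ for each vertex $v$ of $H$. For each edge $uv$ take $3t$ pairs $(\alpha,\beta)$, where $\alpha$ is a uniformly random linear form in $x_u$ and $\beta$ is one in $x_v$. All choices are independent. Lemma 14 gives a graph $G$ of bounded degree with $n=O(\nu)$.

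*Lower bound on $Z$.* Keep only those $x$ that vanish outside a fixed maximum independent set. Their total weight is a product with one factor for each vertex $v$ of that set. Let $A$ be the list of the $9t$ forms in $x_v$. The factor of $v$ is
$$\sum_{x_v}\prod_{\alpha\in A}\frac{1+[\alpha(x_v)=0]}{2}\ \ge\ 2^{-9t}\sum_{B\subseteq A}2^{4t-|B|}=\lambda,$$
because $|B|$ homogeneous equations have at least $2^{4t-|B|}$ solutions. So $Z\ge\lambda^\mu$ for every choice of forms.

*Upper bound on $Z$.* Let $T=\{v:x_v\ne0\}$ be the *support* of $x$, and let $e(T)$ be the number of edges inside $T$. A factor $\psi$ on an edge has expectation $1$, $3/4$ or $1/2$ when the edge has zero, one or two ends in $T$, respectively. The expected total weight of the vectors with support $T$ is therefore at most
$$2^{4t|T|}\left(\tfrac34\right)^{3t(3|T|-2e(T))}\left(\tfrac12\right)^{3te(T)}=\lambda^{|T|}\left(\tfrac89\right)^{3te(T)}\le\lambda^{|T|-e(T)}.\tag{4}$$
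The last step uses $\lambda(8/9)^{3t}=(27/32)^t\le1$. Deleting one end of each edge inside $T$ leaves an independent set of size at least $|T|-e(T)$. In particular $|T|-e(T)\le\mu$, and so $\mathbb E Z\le2^\nu\lambda^\mu$.

*Counting.* If $\mu\ge k$, then $Z\ge\lambda^k$. If $\mu\le k-\delta\nu$, then $\mathbb EZ\le4^{-\nu}\lambda^k$, and by Markov's inequality $Z\le2^{-\nu}\lambda^k$ with probability at least $1-2^{-\nu}$. Choose $c$ so that $cn\le\nu/3$. An approximation within $2^{cn}$ then separates the two cases with probability at least $3/4-2^{-\nu}>2/3$. Thus NP ⊆ BPP, which implies NP = RP (Ko 1982).

*Sampling.* Given a sampled DAG, choose $x$ uniformly from its stabiliser in $\mathbb F_2^d$. This takes polynomial time, because the stabiliser is defined by one equation for each $i$, either $\alpha_i(x)=0$ or $\beta_i(x)=0$. Since the group is abelian, the stabiliser depends only on the shape.

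If the shape is uniform, the orbit-stabiliser theorem shows that $x$ has probability proportional to the number of DAGs it fixes. Its probability is therefore its weight divided by $Z$. By (4) and $Z\ge\lambda^\mu$, the probability over forms and sample that $|T|-e(T)\le\mu-\delta\nu$ is at most $2^\nu\lambda^{-\delta\nu}\le4^{-\nu}$.

An approximate sampler therefore yields an independent set of size greater than $\mu-\delta\nu$ with probability at least $1/2-4^{-\nu}$. Accepting when this set is larger than $k-\delta\nu$ decides the gap problem with one-sided error. □

## 6 Conclusion

We have shown that the cost of forgetting variable names in a Markov equivalence class has two sources. Symmetries that fix the colliders make counting exactly as hard as Graph Isomorphism. Symmetries that move the colliders add a factor of $\gamma$, which is optimal in the worst case under SETH, and they make approximation intractable unless NP = RP. In particular, the usual reduction to chordal graphs has no polynomial-time analogue for shapes, unless every #P function is computable in quasi-polynomial time.

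Our results are theoretical, and we have not implemented OrbitMAO. It would be interesting to know for which classes of skeletons, such as planar ones, the factor $\gamma$ can be avoided.
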